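# On the Drift of Learned Representations: Holonomy and the Long-Time Limit of SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained by stochastic gradient descent (SGD) keeps changing its features after its loss has stopped improving. When the loss is invariant under a compact group, this *representational drift* is a motion along an orbit of minimizers. Existing limit theorems follow SGD with step size $\eta$ for order $\eta^{-2}$ steps, and in many basic cases they show no motion along the orbit. The later behavior has been known only from non-rigorous calculations for particular networks. We determine it for general smooth losses and compact groups, at minimizers that are nondegenerate up to symmetry and at the flattest minimizers of overparameterized models with label noise. The representation performs a rigid rotation on the time scale $\eta^{-2}$ and a Brownian motion on the group on the time scale $\eta^{-3}$. The angular velocity and the diffusion covariance are explicit in the Hessian, the gradient covariance, and the curvature of the quotient map. We deduce a sharp step-size criterion for convergence of the weights, and apply the results to autoencoders, two-layer networks, and spectral contrastive learning.

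## 1 Introduction

Many representation learning objectives are unchanged when all features are rotated together. This is true of contrastive losses, linear autoencoders, factor models, and pairs of adjacent linear layers. Such an objective does not hold the features in any particular orientation. Continued training can therefore invalidate a downstream linear head while leaving the training loss unchanged. The same mechanism has been proposed to explain the drift of neural codes in the brain (Qin et al., 2023; Pashakhanloo and Koulakov, 2023).

The basic question is: *once SGD has reached an orbit of minimizers, how fast does it move along the orbit, and according to what law?* Every stochastic gradient is orthogonal to the orbit through the current point, so no noise acts along the orbit directly.

Existing theory gives only part of the answer. The limit theorem of Li, Wang and Arora (2022) covers $O(\eta^{-2})$ steps. Its limit is constant for well-specified likelihoods that are identified up to the symmetry, for Gaussian PCA, and for label-noise SGD at a flattest minimizer. Approximate calculations for specific linear networks predict a slower diffusion, with coefficient of order $\eta^3$ (Pashakhanloo and Koulakov, 2023; Pashakhanloo, 2025). To our knowledge, this prediction has not been proved in any model, and no formula is known for general losses.

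**Our contribution.** We identify the law of the orientation, with an explicit error bound, for every nonincreasing schedule of small step sizes (Theorem 5.1). The answer involves a curvature form $\omega$ and an angular velocity $b$. If the minimizer and the noise are nondegenerate up to symmetry, exactly one of the following holds.

| Condition | Motion along the orbit | Time scale | Weights converge |
|---|---|---|---|
| $\omega=0$ | none | none | always |
| $b\ne0$ | rigid rotation | $\eta^{-2}$ | iff $\sum_t\eta_t^2<\infty$ |
| $b=0,\ \omega\neq0$ | Brownian motion | $\eta^{-3}$ | iff $\sum_t\eta_t^3<\infty$ |

The last column refers to the decaying schedules of Corollary 5.4. The third row proves the predicted $\eta^3$ law and gives its constant. In the second row, a Brownian motion appears once the rotation is removed.

The starting point is an idea that Tinati and Tu (2026) use to analyze self-supervised pre-training. They replace the weights by an orbit-invariant *descriptor*, in which the minimizer is isolated and classical asymptotics apply. The orientation then enters only through an orthogonal representation of the group, and it cancels from their downstream risk. We use the same decomposition to study the orientation itself. The descriptor is an autonomous Markov chain near a stable point, and the orientation accumulates the area that this chain sweeps out.

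## 2 Related Work

The closest rigorous work concerns SGD near a manifold of minimizers. Blanc et al. (2020) and Damian et al. (2021) show that label noise reduces sharpness. Li et al. (2022), building on Katzenberger (1991), find the limit on the time scale $\eta^{-2}$. Our coefficient $b$ is their drift specialized to an orbit, and they already observe that this drift can cycle. Our contribution is the next order. Dereich and Kassing (2023) and Kassing and Kruse (2026) study the complementary question of convergence toward the manifold.

Closest in aim are Pashakhanloo and Koulakov (2023) and Pashakhanloo (2025). The picture of normal fluctuations that drive a slow tangential diffusion is theirs. Qin et al. (2023) obtain rotational diffusion from injected synaptic noise. Another line of work follows a symmetry with generator $A$ through the charge $w^\top Aw$ (Kunin et al., 2021; Zhao et al., 2023; Ziyin et al., 2024). This charge vanishes identically for rotations.

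That cyclic changes of shape produce a net rotation is classical in mechanics (Guichardet, 1984). That SGD circulates around a minimizer was noted by Chaudhari and Soatto (2018). Our proof uses perturbed test functions (Papanicolaou, Stroock and Varadhan, 1977), with correctors built from the gradient flow as in Dieuleveut, Durmus and Bach (2020).

## 3 Problem Formulation

Let $Z_1,Z_2,\dots$ be i.i.d. copies of $Z$. Let $\ell(w;z)$ be differentiable in $w\in\mathbb R^q$, and set $L(w)=\mathbb E\,\ell(w;Z)$. We study
$$w_{t+1}=w_t-\eta_t\nabla\ell(w_t;Z_{t+1}),\qquad \eta_0\ge\eta_1\ge\dots>0,$$
from a deterministic $w_0$. Let $G$ be a closed subgroup of $O(q)$, with Lie algebra $\mathfrak g$ and identity component $G^\circ$. Fix $w_\star\in\mathbb R^q$, and let $N=(\mathfrak gw_\star)^\perp$ be the normal space to its orbit.

**Assumption 3.1 (Symmetry and regularity).**

1. $\ell(gw;z)=\ell(w;z)$ for all $g\in G$, $w$ and $z$.
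2. $\nabla L(w_\star)=0$, and only the identity of $G$ fixes $w_\star$.
3. On a neighborhood of $Gw_\star$, the map $\ell(\cdot;z)$ is smooth, and the supremum of each derivative of $\ell(\cdot;Z)$ has finite moments of all orders.

**Assumption 3.2 (Stability).** One of the following holds.

* **(I) Identification up to symmetry.** $\nabla^2L(w_\star)$ is positive definite on $N$.
* **(II) Flattest minimizer.** Near $Gw_\star$, the critical points of $L$ form a smooth manifold $\mathcal M$. At each $w\in\mathcal M$, the Hessian $\nabla^2L(w)$ is positive semidefinite with kernel $T_w\mathcal M$, and $\operatorname{Cov}\nabla\ell(w;Z)=\sigma^2\nabla^2L(w)$ for a constant $\sigma>0$. The restriction of $\operatorname{tr}\nabla^2L$ to $\mathcal M$ is critical at $w_\star$, with positive definite Hessian on $T_{w_\star}\mathcal M\cap N$.

Case (I) is the setting of Tinati and Tu (2026), and it allows any noise covariance. Case (II) allows the set of minimizers to be much larger than the orbit. Its covariance condition holds for least squares with label noise and for well-specified likelihoods.

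**Notation.** Let $d(w)$ be the distance from $w$ to $Gw_\star$. The *orientation* $g(w)\in G$ is a measurable choice of minimizer of $|w-gw_\star|$. Write $d_t=d(w_t)$ and $g_t=g(w_t)$. A representation $\rho$ of $G$ is always continuous, orthogonal and finite-dimensional. For $A\in\mathfrak g$ we write $\widehat A=\mathrm d\rho(A)$, which is skew-symmetric.

> **Goal:** Determine the law of $g_0^{-1}g_n$ for small step sizes, up to and beyond the time at which it moves by a constant amount.

By the Peter–Weyl theorem, this law is determined by the matrices $\mathbb E\rho(g_0^{-1}g_n)$, and their convergence for every $\rho$ is equivalent to weak convergence.

## 4 Symmetries of the Training Dynamics

### 4.1 Descriptor Coordinates

By the tubular neighborhood theorem, every $w$ near the orbit can be written uniquely and smoothly as
$$w=g(w)\,\bigl(w_\star+u(w)\bigr),\qquad u(w)\in N,\quad |u(w)|=d(w).$$
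The map $u$ is constant on orbits and separates them, so it is a descriptor. Differentiating the invariance of $\ell$ gives
$$\nabla\ell(gw;z)=g\nabla\ell(w;z),\qquad \nabla\ell(w;z)\perp\mathfrak gw.\tag{4.1}$$
By the first identity, $u(w_{t+1})$ and $g_t^{-1}g_{t+1}$ are functions of $u(w_t)$ and $Z_{t+1}$ alone.

### 4.2 Relating Descriptor and Orientation via Curvature

For $u,v\in N$, let $\omega(u,v)$ be the unique element of $\mathfrak g$ such that
$$\langle\omega(u,v)w_\star,Aw_\star\rangle=\langle Au,v\rangle\qquad\text{for all }A\in\mathfrak g.\tag{4.2}$$
The form $\omega$ is bilinear and antisymmetric. Up to a constant factor, it is the curvature of the quotient map at $w_\star$.

**Lemma 4.1 (Area rule).** *Let $u\in N$ be small and let $\zeta\perp\mathfrak g(w_\star+u)$. Let $a=Dg[\zeta]$ and $v=Du[\zeta]$, with derivatives taken at $w_\star+u$. Then*
$$a=-\bigl(\mathrm{Id}+O(|u|)\bigr)\,\omega(u,v),\qquad v=\zeta+O(|u||\zeta|).$$

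Thus a step $\Delta u$ rotates the weights by about $-\omega(u,\Delta u)$. Since $u$ is of order $\sqrt\eta$ and $\Delta u$ is of order $\eta$, this suggests a variance of order $\eta^3$ per step. The increments are correlated, however, and their mean can be of order $\eta^2$. A limit theorem must control this mean to accuracy $o(\eta^3)$.

## 5 Main Result: Asymptotic Behavior of the Orientation

### 5.1 Drift Coefficients

Let $H=\nabla^2L(w_\star)$, $\xi=\nabla\ell(w_\star;Z)$ and $\Sigma=\operatorname{Cov}\xi$. Let $N_+\subseteq N$ be the range of $H$. In both cases $\xi\in N_+$ almost surely, and in case (I) we have $N_+=N$.

Take an orthonormal eigenbasis $(e_i)$ of $H$ on $N_+$, with eigenvalues $\lambda_i>0$, and put $\omega_{ij}=\omega(e_i,e_j)$. Let $U$ be a centered Gaussian vector in $N_+$, independent of $\xi$, with covariance $V_{ij}=\Sigma_{ij}/(\lambda_i+\lambda_j)$. Define
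$$b=\sum_{i<j}\frac{\lambda_j-\lambda_i}{\lambda_i+\lambda_j}\,\Sigma_{ij}\,\omega_{ij},\qquad \mathcal Y(u,v)=\sum_{i,j}\frac{2\lambda_i}{\lambda_i+\lambda_j}\,u_iv_j\,\omega_{ij}.\tag{5.1}$$
Finally, let $Y=\mathcal Y(U,\xi)\in\mathfrak g$ and $\Gamma=\operatorname{Cov}Y$.

### 5.2 The Law of the Orientation

> **Theorem 5.1 (Main result).** *Under Assumptions 3.1 and 3.2, there are $m\in\mathfrak g$ and $\varepsilon,\bar\eta>0$ with the following property. For a representation $\rho$, let $K=\widehat m+\frac12\mathbb E\widehat Y^2$. Then there is $C_\rho<\infty$ such that, whenever $d_0\le\varepsilon$ and $\eta_0\le\bar\eta$, for every $n$,*
> $$\Bigl\|\,\mathbb E\rho(g_0^{-1}g_n)-\prod_{t=0}^{n-1}\exp\bigl(\eta_t^2\,\widehat b+\eta_t^3K\bigr)\Bigr\|\le C_\rho\Bigl(d_0^2+\eta_0+\sum_{t<n}\eta_t^4\Bigr).$$
> *The product is ordered from left to right.*

The element $m$ is given in (B.7). To interpret the theorem, let $\mathrm{BM}(m,\Gamma)$ be the Brownian motion on $G$ that solves the Stratonovich equation $\mathrm d\mathsf B=\mathsf B\,(m\,\mathrm ds+\circ\,\mathrm d\beta)$ with $\mathsf B_0=I$, where $\beta$ is a Brownian motion in $\mathfrak g$ with covariance $\Gamma$. Itô's formula gives $\mathbb E\rho(\mathsf B_s)=e^{sK}$.

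So each SGD step acts like one unit of time of $\mathrm{BM}(\eta^2b+\eta^3m,\ \eta^3\Gamma)$. For a constant step size and $d_0=O(\sqrt\eta)$, the error is $O(\eta)$ over $O(\eta^{-3})$ steps.

### 5.3 Consequences

**Proposition 5.2 (When the coefficients vanish).**

1. *Suppose $H\Sigma=\Sigma H$, and choose the basis so that $\Sigma e_i=s_ie_i$. Then $b=0$ and*
$$\Gamma=\sum_{i<j}\frac{2s_is_j}{\lambda_i+\lambda_j}\;\omega_{ij}\otimes\omega_{ij}.\tag{5.2}$$
2. *If $\Sigma\succ0$ on $N_+$, the range of $\Gamma$ is the span of the $\omega_{ij}$.*
3. *If $\omega=0$, then $g_t=g_0$ until $w_t$ leaves the ball of radius $\varepsilon$ around $g_0w_\star$.*
4. *If $O(k)$ acts on $\mathbb R^{k\times d}$ by left multiplication and $w_\star$ has rank $k$, the values of $\omega$ span $\mathfrak g$.*

Part 1 covers case (II) and all well-specified likelihoods. Correlations between steps matter in (5.2). Ignoring them would inflate the $(i,j)$ term by the unbounded factor $(\lambda_i+\lambda_j)^2/(4\lambda_i\lambda_j)$.

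**Corollary 5.3 (Constant step size).** *Let $\eta_t\equiv\eta\to0$ and $d_0\to0$. Let $T$ be uniform on the closure of $\{e^{sb}:s\in\mathbb R\}$ and independent of $Y$. Put $\bar m=\mathbb E[TmT^{-1}]$ and $\bar\Gamma=\operatorname{Cov}(TYT^{-1})$.*

1. *With $n=\lfloor s\eta^{-3}\rfloor$, the process $s\mapsto g_0^{-1}g_n\,e^{-n\eta^2b}$ converges weakly in Skorokhod space to $\mathrm{BM}(\bar m,\bar\Gamma)$. In particular, $g_0^{-1}g_{\lfloor s\eta^{-2}\rfloor}\to e^{sb}$ in probability.*
2. *If $\Gamma\succ0$ and $\eta^{-3}\ll n\ll\eta^{-4}$, then $g_0^{-1}g_n$ converges weakly to Haar measure on $G^\circ$.*

**Corollary 5.4 (Convergence of the weights).** *In the setting of Theorem 5.1, suppose $\sum_t\eta_t^p<\infty$ for some $p$. Suppose also that $\sum_t\eta_t=\infty$ in case (I), and $\sum_t\eta_t^2=\infty$ in case (II). Then, almost surely on the event $\{\sup_td_t\le\varepsilon\}$, we have $d_t\to0$ and:*

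1. *if $b\ne0$, then $w_t$ converges if and only if $\sum_t\eta_t^2<\infty$;*
2. *if $b=0$ and $\Gamma\ne0$, then $w_t$ converges if and only if $\sum_t\eta_t^3<\infty$.*

By Lemma B.1, this event has probability close to one when $d_0$ and $\sum_t\eta_t^p$ are small. For $\eta_t\propto t^{-\kappa}$, the two thresholds are $\kappa>1/2$ and $\kappa>1/3$.

**Frozen downstream heads.** Suppose the features satisfy $\psi(x,gw)=\rho(g)\psi(x,w)$, as in Tinati and Tu (2026), and that $w\mapsto\psi(\cdot,w)$ is locally Lipschitz into $L^2$. Let $S$ be the second moment of $\psi(\cdot,w_\star)$. Take $w_0=w_\star$, a constant step size, and $n\ll\eta^{-4}$. Lemma B.1 gives $d_n=O_{\mathbb P}(\sqrt\eta)$, so for a fixed head $\theta$,
$$\bigl\|\langle\theta,\psi(\cdot,w_n)-\psi(\cdot,w_\star)\rangle\bigr\|_{L^2}=\bigl|S^{1/2}(\rho(g_n)^\top-I)\theta\bigr|+O_{\mathbb P}(\sqrt\eta).$$
Corollary 5.3 therefore gives the limiting error of a frozen head. The rotated head $\rho(g_n)\theta$ still reproduces the original predictor up to $O_{\mathbb P}(\sqrt\eta)$.

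## 6 Examples

In all examples $w_0=w_\star$ and the step size is constant. Write $E_{ac}$ for the matrix units and $J_{ac}=E_{ca}-E_{ac}$. The computations are in Appendix E.

### 6.1 Linear Autoencoder

Let $\ell(W;x)=\frac12|x-W^\top Wx|^2$ with $W\in\mathbb R^{k\times d}$ and $G=O(k)$. Let $x\sim\mathcal N(0,\operatorname{diag}(\nu_1,\dots,\nu_d))$, where $\nu_1\ge\dots\ge\nu_k>\nu_{k+1}\ge\dots\ge\nu_d>0$. Case (I) holds at $W_\star=[I_k\ 0]$, with $b=m=0$ and
$$\Gamma=\sum_{a<c\le k}D_{ac}\,J_{ac}\otimes J_{ac},\qquad D_{ac}=\frac12\sum_{r>k}\frac{\nu_a\nu_c\nu_r^2}{\nu_a+\nu_c-2\nu_r}.$$
Hence $\mathbb E(g_n)_{aa}=\exp\bigl(-\frac12n\eta^3\sum_{c\ne a}D_{ac}\bigr)+O(\eta+n\eta^4)$. The drift is driven by the discarded input directions, as predicted by Pashakhanloo (2025).

### 6.2 Two-Layer Linear Network

Let $\ell=\frac12|W_2W_1x-y|^2$ with $W_1,W_2\in\mathbb R^{k\times k}$ and $y=x+\sigma\epsilon$, where $x$ and $\epsilon$ are independent standard Gaussian vectors. The minimizers form a copy of the noncompact group $GL(k)$. Case (II) holds at $(I,I)$ for the action $(gW_1,W_2g^\top)$ of $O(k)$. The limit is an isotropic Brownian motion on $SO(k)$, and
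$$\mathbb Eg_n=\exp\Bigl(-\frac{k(k-1)\sigma^4}{32}\,n\eta^3\Bigr)I+O(\eta+n\eta^4).$$

### 6.3 Spectral Contrastive Learning

Consider the loss $\ell=-2\langle Wx,Wx^+\rangle+\langle Wx,Wx^-\rangle^2$ of HaoChen et al. (2021), with $W\in\mathbb R^{2\times2}$. Let $y$ be uniform on the four points $\pm\sqrt2(\cos\phi,\sin\phi)$ and $\pm\sqrt2(-\sin\phi,\cos\phi)$. Put $x=x^+=S^{1/2}y$ with $S=\operatorname{diag}(\nu_1,\nu_2)\succ0$, and let $x^-$ be an independent copy of $x$. Case (I) holds at $W_\star=S^{-1/2}$, and
$$b=-\frac{8\nu_1\nu_2(\nu_1-\nu_2)^2\sin4\phi}{(3\nu_1+\nu_2)(\nu_1+3\nu_2)}\,J_{12}.$$
So drift need not be diffusive. With these four data points, the features generically rotate at a constant speed of order $\eta^2$.

### 6.4 Dependence on Skewness

Let $W\in\mathbb R^{2\times2}$ and $\Omega=W^\top W$. For a bounded centered scalar $Z$, set
$$\ell(W;Z)=\tfrac18\|\Omega-I\|_F^2+(\Omega_{11}-1)^2\Omega_{12}+\tfrac12Z\,\Omega_{11}.$$
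Case (I) holds at $W_\star=I$, with $b=0$ and $m=m_0-\frac23\mathbb E[Z^3]\,J_{12}$, where $m_0$ depends only on $\mathbb EZ^2$.

If $\mathbb EZ^3\ne0$, replacing $Z$ by $-Z$ changes the limit. Yet it preserves the mean and covariance of the gradient at every point. No diffusion approximation built from those two moments can therefore give Theorem 5.1 in general.

## 7 Conclusion and Discussion

Passing to a descriptor separates SGD into a stable chain and an orientation driven by that chain. This yields the law of representational drift through the time scale $\eta^{-3}$. When $\Gamma\succ0$, the initial orientation within $G^\circ$ is forgotten on that scale.

Our results are local and concern plain SGD. Momentum would add a second fast variable. Coordinatewise methods such as Adam are not equivariant, so they need a different argument. We have also not treated overparameterized models whose noise covariance is not proportional to the Hessian.

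## Appendix A. Structure of the Proof of Theorem 5.1

We first show that the descriptor stays small. We then modify the orientation so that the gradient flow conserves it. Two Poisson equations in descriptor space turn this modified orientation into an approximate eigenfunction of the SGD transition operator, with error $O(\eta^4)$. Iterating the eigenfunction relation gives the theorem.

Throughout, $\mathcal T_r=\{d\le r\}$, $\tau=\inf\{t:d_t>\varepsilon\}$, and $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. The constants $\mu,\varepsilon,\bar\eta>0$ are small and depend only on the loss, the data law, $G$ and $w_\star$.

We use one convention to handle large steps. Let $f$ be bounded on $\mathbb R^q$ and smooth on $\mathcal T_{2\varepsilon}$, and let $w\in\mathcal T_\varepsilon$. Then for *every* $v\in\mathbb R^q$, the value $f(w+v)$ differs from the degree-$j$ Taylor polynomial at $w$ by at most $C|v|^{j+1}$. For $|v|\le\varepsilon$ this is Taylor's theorem, and for $|v|>\varepsilon$ it follows from boundedness. Taylor expansions of an SGD step can therefore be averaged over $Z$.

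## Appendix B. Proof of Theorem 5.1 in Case (I)

**Proof of Lemma 4.1.** Differentiating $w=g(w_\star+u)$ gives $\zeta=a(w_\star+u)+v$. Pair this with $A(w_\star+u)$ for $A\in\mathfrak g$. Since $v\perp Aw_\star$,
$$0=\langle a(w_\star+u),A(w_\star+u)\rangle+\langle v,Au\rangle .$$
The first term is an $O(|u|)$ perturbation of the inner product $\langle aw_\star,Aw_\star\rangle$ on $\mathfrak g$. Comparing with (4.2) gives the formula for $a$. Since $|v|=O(|\zeta|)$, we get $a=O(|u||\zeta|)$, which gives the formula for $v$. ∎

### B.1 Confinement of the descriptor

**Lemma B.1.** *For every integer $p\ge1$ and $0<r\le\varepsilon$,*
$$\mathbb P\Bigl(\max_{t\le n}d_t>r\Bigr)\le\frac{C_p}{r^{2p}}\Bigl(d_0^{2p}+\sum_{t<n}\eta_t^{p+1}\Bigr),\qquad \mathbb E\bigl[d_n^2\mathbf 1_{\tau>n}\bigr]\le C(d_0^2+\eta_0).$$
*Under the hypotheses of Corollary 5.4, $d_t\to0$ almost surely on $\{\tau=\infty\}$.*

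*Proof.* On $\{\tau>t\}$, put $u=u(w_t)$, $\eta=\eta_t$ and $v=u-\eta\nabla L(w_\star+u)$. Since $\nabla L(w_\star+u)=Hu+O(|u|^2)$, we have $|v|\le(1-\mu\eta)|u|$. Moreover, $d_{t+1}\le|v-\eta e|$, where $e$ is the centered gradient noise at $w_\star+u$. Taylor's theorem for $|\cdot|^{2p}$ and Young's inequality give
$$\mathbb E[d_{t+1}^{2p}\mid\mathcal F_t]\le|v|^{2p}+C_p\bigl(\eta^2|v|^{2p-2}+\eta^{2p}\bigr)\le(1-\mu\eta)d_t^{2p}+C'_p\eta^{p+1}.\tag{B.1}$$
Optional stopping at the first time $d_t>r$ gives the first bound. The second follows by induction from (B.1) with $p=1$.

For the last claim, take $p$ large. By the Robbins–Siegmund theorem, on $\{\tau=\infty\}$ the sequence $d_t^{2p}$ converges and $\sum_t\eta_td_t^{2p}<\infty$. The limit is therefore zero. ∎

### B.2 An orientation conserved by the gradient flow

By (4.1) and Lemma 4.1, the flow $\dot w=-\nabla L(w)$ takes the form
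$$\dot u=X(u),\quad \dot g=g\,a(u),\qquad X(u)=-Hu+O(|u|^2),\quad a(u)=\omega(u,Hu)+O(|u|^3).$$
Let $\varphi_t$ be the flow of $X$. On the ball $|u|\le3\varepsilon$, the symmetric part of $DX$ is at most $-\mu I$. Hence the ball is forward invariant, and $\varphi_t$ and $D\varphi_t$ are $O(e^{-\mu t})$.

Each higher derivative of $\varphi_t$ solves the linearized equation with a forcing term. That term consists of products of at least two lower derivatives. By induction, all derivatives of $\varphi_t$ are $O(e^{-\mu t})$. In particular, $\varphi_tu=e^{-tH}u+O(|u|^2e^{-\mu t})$.

For smooth $f$, the function $\mathcal Rf(u)=\int_0^\infty\bigl(f(\varphi_tu)-f(0)\bigr)\mathrm dt$ is therefore smooth, and
$$D(\mathcal Rf)[X]+f=f(0),\qquad \mathcal Rf(0)=0.\tag{B.2}$$

**Lemma B.2.** *There is a smooth $G$-valued map $h$ such that $\gamma(w)=g(w)h(u(w))$ is constant along the gradient flow. Moreover, $h(u)=I+Q(u,u)+O(|u|^3)$, where $Q$ is the symmetric bilinear map with*
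$$Q(e_i,e_j)=\frac{\lambda_j-\lambda_i}{2(\lambda_i+\lambda_j)}\,\omega_{ij}.$$

*Proof.* Solve $\dot h_t=h_t\,a(\varphi_tu)$ with $h_0=I$. The function $a(\varphi_tu)$ and all its $u$-derivatives are $O(e^{-\mu t})$. By Grönwall's inequality and induction, $h_t$ and all its derivatives converge uniformly. Let $h$ be the limit.

The flow started at $g(w_\star+u)$ is $g\,h_t(u)(w_\star+\varphi_tu)$, and $h(u)=h_t(u)h(\varphi_tu)$. So $\gamma$ is conserved. Finally, up to $O(|u|^3)$,
$$h(u)-I=\int_0^\infty\omega(e^{-tH}u,He^{-tH}u)\,\mathrm dt=\sum_{i,j}\frac{\lambda_j}{\lambda_i+\lambda_j}u_iu_j\omega_{ij}=Q(u,u).\qquad∎$$

### B.3 An approximate eigenfunction

Let $w=g(w_\star+u)$ and $w^+=w-\eta\nabla\ell(w;Z)$. Expand in $\eta$:
$$\gamma(w)^{-1}\gamma(w^+)=\exp\bigl(\eta\alpha_1+\eta^2\alpha_2+\eta^3\alpha_3+\cdots\bigr),\qquad u(w^+)=u+\eta v_1+\eta^2v_2+\cdots.$$
By (4.1), $\alpha_j\in\mathfrak g$ and $v_j\in N$ do not depend on $g$. They are homogeneous polynomials of degree $j$ in $\nabla\ell(w_\star+u;Z)$, with coefficients that are smooth in $u$. Since $D\gamma[\nabla L]=0$,
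$$\mathbb E\alpha_1=0,\qquad \mathbb Ev_1=X(u).\tag{B.3}$$
Lemmas 4.1 and B.2 give
$$\alpha_1=\omega(u,\xi)-2Q(u,\xi)+O(|u|^2)=\mathcal Y(u,\xi)+O(|u|^2),\tag{B.4}$$
where the implied random constant has all moments. At $u=0$ we have $u(w^+)=-\eta\xi$ and $\gamma(w)^{-1}\gamma(w^+)=h(-\eta\xi)$. Thus
$$\alpha_1=0,\quad v_1=-\xi,\quad v_2=0,\quad \mathbb E\alpha_2=\mathbb EQ(\xi,\xi)=b\qquad\text{at }u=0.\tag{B.5}$$

**Lemma B.3.** *There are smooth matrix functions $M_1,M_2$ with the following property. Define*
$$F_\eta(w)=\rho(\gamma(w))\bigl(I+\eta M_1(u)+\eta^2M_2(u)\bigr)$$
*on $\mathcal T_{2\varepsilon}$, and $F_\eta=0$ elsewhere. Then, uniformly on $\mathcal T_\varepsilon$,*
$$\mathbb EF_\eta(w^+)=F_\eta(w)\exp\bigl(\eta^2\widehat b+\eta^3K\bigr)+O(\eta^4).$$

*Proof.* Write $\rho(\gamma(w)^{-1}\gamma(w^+))=I+\eta\widehat\alpha_1+\eta^2P_2+\eta^3P_3+\cdots$. Here $P_2=\widehat\alpha_2+\frac12\widehat\alpha_1^2$, and $P_3=\widehat\alpha_3$ wherever $\alpha_1=0$. Multiplying the expansions and using (B.3),
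$$\rho(\gamma(w))^{-1}\mathbb EF_\eta(w^+)=I+\eta M_1+\eta^2\bigl(M_2+DM_1[X]+\mathbb EP_2\bigr)+\eta^3\bigl(DM_2[X]+R\bigr)+O(\eta^4),$$
where
$$R=\mathbb E\Bigl[P_3+P_2M_1+\widehat\alpha_1DM_1[v_1]+DM_1[v_2]+\tfrac12D^2M_1[v_1,v_1]\Bigr].$$
The target is $I+\eta M_1+\eta^2(M_2+\widehat b)+\eta^3(M_1\widehat b+K)+O(\eta^4)$. So we need
$$DM_1[X]+\mathbb EP_2=\widehat b,\qquad DM_2[X]+R-M_1\widehat b=K.\tag{B.6}$$
By (B.2) and (B.5), $M_1=\mathcal R(\mathbb EP_2)$ solves the first equation and vanishes at $0$. Then $M_2=\mathcal R(R-M_1\widehat b)$ solves the second, provided that $R(0)=K$.

It remains to check this. By (B.5), $R(0)=\mathbb E\bigl[\widehat\alpha_3(0)+\frac12D^2M_1(0)[\xi,\xi]\bigr]$. Split $M_1=\widehat\chi+\frac12\mathcal R(\mathbb E\widehat\alpha_1^2)$, where $\chi=\mathcal R(\mathbb E\alpha_2)$. Define
$$m=\mathbb E\Bigl[\alpha_3(0)+\tfrac12D^2\chi(0)[\xi,\xi]\Bigr]\in\mathfrak g,\tag{B.7}$$
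which does not depend on $\rho$. By (B.4),
$$\mathcal R(\mathbb E\widehat\alpha_1^2)(u)=\int_0^\infty\mathbb E\,\widehat{\mathcal Y}(e^{-tH}u,\xi)^2\,\mathrm dt+O(|u|^3).$$
Evaluate this quadratic form at an independent copy of $\xi$ and take expectations. Since $\int_0^\infty e^{-tH}\Sigma e^{-tH}\mathrm dt=V$, the result is $\mathbb E\widehat Y^2$. Hence $R(0)=\widehat m+\frac12\mathbb E\widehat Y^2=K$. ∎

### B.4 Conclusion of the proof

Let $\Lambda_t=\exp(\eta_t^2\widehat b+\eta_t^3K)$. The matrices $\widehat b$ and $\widehat m$ are skew and $\mathbb E\widehat Y^2\preceq0$, so $\|\Lambda_t\|_{\rm op}\le1$. On $\{\tau>t\}$, Lemma B.3 gives
$$\mathbb E[F_{\eta_{t+1}}(w_{t+1})\mid\mathcal F_t]=F_{\eta_t}(w_t)\Lambda_t+O\bigl(\eta_t^4+\eta_t-\eta_{t+1}\bigr).\tag{B.8}$$
Hence $f_t=\mathbb E[F_{\eta_t}(w_t)\mathbf 1_{\tau>t}]$ satisfies
$$f_{t+1}=f_t\Lambda_t+O\bigl(\eta_t^4+\eta_t-\eta_{t+1}+\mathbb P(\tau=t+1)\bigr).$$
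Since the $\Lambda_t$ are contractions, the errors add:
$$f_n=f_0\Lambda_0\cdots\Lambda_{n-1}+O\Bigl(\eta_0+\sum_{t<n}\eta_t^4+\mathbb P(\tau\le n)\Bigr).$$
On $\mathcal T_\varepsilon$ we have $F_\eta(w)=\rho(g(w))+O(d(w)^2+\eta)$. Lemma B.1 bounds $\mathbb E[d_n^2\mathbf 1_{\tau>n}]$, and with $p=3$ it gives $\mathbb P(\tau\le n)\le C(d_0^6+\sum_{t<n}\eta_t^4)$. Multiplying on the left by $\rho(g_0)^{-1}$ completes the proof. ∎

## Appendix C. Proof of Theorem 5.1 in Case (II)

Here $b=0$, because $\Sigma=\sigma^2H$. Let $N_0=N\cap\ker H$. If $N_0=\{0\}$ we are in case (I), so assume otherwise. We re-establish Lemmas B.1–B.3, after which Section B.4 applies unchanged. We use two published facts.

* **(F1)** Let a smooth function have a manifold of local minimizers, with Hessian positive definite in the normal directions. Then the limit map of its gradient flow is smooth near that manifold. On the manifold, its derivative is the orthogonal projection onto the tangent space (Falconer, 1983; see Li et al., 2022).
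* **(F2)** Let $\Phi$ be this limit map for $L$. For $w\in\mathcal M$ and a centered $\zeta$ with covariance $\sigma^2\nabla^2L(w)$, we have $\frac12\mathbb ED^2\Phi(w)[\zeta,\zeta]=c(w)$, where $c=-\frac{\sigma^2}4\operatorname{grad}_{\mathcal M}\operatorname{tr}\nabla^2L$ (Li et al., 2022).

**Fast and slow descriptors.** Let $y(w)$ be the $N_0$-component of $u(\Phi(w))$. Let $x(w)$ be the $N_+$-component of $u(w)-u(\Phi(w))$. Both are $G$-invariant. By (F1), $u\mapsto(x,y)$ is a smooth change of coordinates whose derivative at $0$ is the identity. In these coordinates $\mathcal M=\{x=0\}$, and the gradient flow fixes $y$ and contracts $x$.

The derivatives of the $x$-component of the flow again decay exponentially. Indeed, the vector field vanishes on $\{x=0\}$, so every forcing term in the variational equations contains that component or one of its lower derivatives. Therefore
$$\mathcal Rf(x,y)=\int_0^\infty\bigl(f(\varphi_t(x,y))-f(0,y)\bigr)\mathrm dt$$
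is smooth, vanishes on $\{x=0\}$, and solves $D(\mathcal Rf)[X]+f=f(0,y)$.

The field $c$ descends to a field $\bar c(y)$ with $\bar c(0)=0$ and $D\bar c(0)$ symmetric negative definite. Let $\mathcal R_c$ be the operator of (B.2) for $\bar c$.

**The orientation.** Let $\Phi_c:\mathcal M\to Gw_\star$ be the limit map of the flow of $c$. Define $\gamma$ by $\gamma(w)w_\star=\Phi_c(\Phi(w))$, and put $h(u)=\gamma(w_\star+u)$. The map $\gamma$ is smooth, equivariant, and conserved by both flows. So (B.3) holds. Applying (F1) to both flows gives $h(u)=I+O(|u|^2)$.

For $u\in N_+$, we have $\varphi_tu=e^{-tH}u+O(|u|^2)$ and $X(\varphi_tu)=-He^{-tH}u+O(|u|^2e^{-\mu t})$. Lemma 4.1 then gives $\lim_th_t(u)=I+Q(u,u)+O(|u|^3)$, as before. Since $h(u)=\lim_th_t(u)\cdot h(\varphi_\infty u)$ and $\varphi_\infty u=O(|u|^2)$, the expansion in Lemma B.2 holds on $N_+$. Hence (B.5) holds, and so does (B.4) for $u\in N_+$.

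At $w\in\mathcal M$, the gradient $\zeta=\nabla\ell(w;Z)$ is almost surely normal to $\mathcal M$. Thus $\Phi(w^+)=w+\frac{\eta^2}2D^2\Phi(w)[\zeta,\zeta]+\cdots$. Write $y(w^+)=y+\eta\beta_1+\eta^2\beta_2+\cdots$. By (F2) and $D\gamma[c]=0$,
$$\alpha_1=0,\quad\beta_1=0,\quad\mathbb E\alpha_2=0,\quad\mathbb E\beta_2=\bar c(y)\qquad\text{on }\{x=0\}.\tag{C.1}$$

**The eigenfunction.** By (C.1), $\mathbb EP_2$ vanishes on $\{x=0\}$. So $M_1=\mathcal R(\mathbb EP_2)+\Theta(y)$ solves the first equation of (B.6) for any smooth $\Theta$.

Let $R^\circ$ be the function $R$ obtained with $\Theta=0$. The contribution of $\Theta$ to $R$ is the $\eta^2$ coefficient of $\mathbb E[\rho(\gamma(w)^{-1}\gamma(w^+))\Theta(y(w^+))]$. By (C.1),
$$R(0,y)=R^\circ(0,y)+D\Theta[\bar c(y)].$$
Choose $\Theta=\mathcal R_c(R^\circ(0,\cdot))$. Then $R(0,y)=R^\circ(0,0)$ for all $y$, and $M_2=\mathcal RR$ solves the second equation of (B.6) with right side $R^\circ(0,0)$. The computation of this constant in Lemma B.3 uses only directions in $N_+$, so it again equals $K$.

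**Confinement.** Let $r_t$ be the distance from $w_t$ to $\mathcal M$. The proof of (B.1) applies to $r_t$. Extend $y$ by a fixed unit vector outside $\mathcal T_{2\varepsilon}$, and put $y_t=y(w_t)$ and $\Delta=y_{t+1}-y_t$.

We have $\mathbb E\beta_1=0$ everywhere. Together with (C.1), this gives, on $\{\tau>t\}$ and with $\eta=\eta_t$,
$$\mathbb E[\Delta\mid\mathcal F_t]=\eta^2\bigl(\bar c(y_t)+O(r_t+\eta)\bigr),\qquad \mathbb E[|\Delta|^{2p}\mid\mathcal F_t]\le C_p\eta^{2p}(r_t+\eta)^{2p}.$$
Taylor's theorem and Young's inequality now yield
$$\mathbb E[|y_{t+1}|^{2p}\mid\mathcal F_t]\le(1-\mu\eta^2)|y_t|^{2p}+C_p\eta^2(r_t+\eta)^{2p}.\tag{C.2}$$
For a large constant $A_p$, the process $\mathcal V_t=A_pr_t^{2p}+|y_t|^{2p}$ therefore satisfies
$$\mathbb E[\mathcal V_{t+1}\mid\mathcal F_t]\le(1-\mu\eta^2/2)\mathcal V_t+C_p\eta^{p+1}.$$
It is comparable to $d_t^{2p}$ on $\mathcal T_{2\varepsilon}$, and it is at least $1$ outside. The first and last claims of Lemma B.1 follow as before. For the second, apply (B.1) to $r_t$ and then use (C.2), both with $p=1$. ∎

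## Appendix D. Proofs of Section 5.3

**Proof of Proposition 5.2.**

(1) Both $\Sigma$ and $V$ are diagonal, with $V_{ii}=s_i/(2\lambda_i)$. So $b=0$, and the products $U_i\xi_j$ are uncorrelated. Hence $\Gamma=\sum_{i,j}\frac{2\lambda_is_is_j}{(\lambda_i+\lambda_j)^2}\omega_{ij}\otimes\omega_{ij}$. Adding the terms $(i,j)$ and $(j,i)$ gives (5.2).

(2) Let $f$ be a linear functional on $\mathfrak g$. Then $f(Y)=U^\top B\xi$ with $B_{ij}=2\lambda_if(\omega_{ij})/(\lambda_i+\lambda_j)$. Its variance is $\operatorname{tr}(B^\top VB\Sigma)$. Since $V,\Sigma\succ0$, this vanishes if and only if every $f(\omega_{ij})$ does.

(3) If $\omega=0$, then $\mathfrak g(w_\star+u)\perp N$ for all $u\in N$. For small $u$, a dimension count gives $\mathfrak g(w_\star+u)=N^\perp$. By (4.1), every gradient at $w_\star+u$ lies in $N$. So the iterates stay in $g_0(w_\star+N)$.

(4) Write $W=w_\star$, so that $N=\{B:BW^\top\text{ is symmetric}\}$. If the values of $\omega$ do not span $\mathfrak g$, then (4.2) gives a nonzero $A\in\mathfrak g$ with $AN\subseteq\mathfrak gW$. Apply this to $B=vv^\top(WW^\top)^{-1}W\in N$. It follows that $Avv^\top(WW^\top)^{-1}$ is skew. A skew matrix of rank at most one is zero, so $Av=0$ for all $v$. This is a contradiction. ∎

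**Proof of Corollary 5.3.**

(1) Let $\bar K=\mathbb E[\rho(T)K\rho(T)^{-1}]$, so that $\mathrm{BM}(\bar m,\bar\Gamma)$ satisfies $\mathbb E\rho(\mathsf B_s)=e^{s\bar K}$. The matrix $\bar K$ is the orthogonal projection of $K$ onto the kernel of the skew operator $[\widehat b,\cdot\,]$. Hence $K-\bar K=[\widehat b,B]$ for some matrix $B$, and
$$(I+\eta B)(\widehat b+\eta K)(I+\eta B)^{-1}=\widehat b+\eta\bar K+O(\eta^2).$$
For bounded $j\eta^3$, Duhamel's formula gives $\exp(j\eta^2\widehat b+j\eta^3K)=e^{j\eta^3\bar K}e^{j\eta^2\widehat b}+O(\eta)$.

Put $\tilde g_n=g_0^{-1}g_ne^{-n\eta^2b}$, and let $\nu=O(\eta^{-3})$ be a stopping time. On $\{d_\nu\le\varepsilon\}$, Theorem 5.1 and the strong Markov property give
$$\mathbb E[\rho(\tilde g_\nu^{-1}\tilde g_{\nu+j})\mid\mathcal F_\nu]=e^{j\eta^3\bar K}+O(d_\nu^2+\eta).\tag{D.1}$$
By Lemma B.1 with $p=3$, $d_\nu\to0$ in probability. At deterministic times, (D.1) shows that the increments are asymptotically independent and have the required laws. This gives convergence of the finite-dimensional distributions.

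For tightness, take $\rho(g)=g$. Since $\|\tilde g_{\nu+j}-\tilde g_\nu\|_F^2=2\operatorname{tr}(I-\tilde g_\nu^{-1}\tilde g_{\nu+j})$, (D.1) shows that this increment tends to zero in probability whenever $j\eta^3\to0$. This is the tightness criterion of Aldous (1978). The claim at time $s\eta^{-2}$ follows because the limit is continuous at $0$.

(2) The error in Theorem 5.1 tends to zero. On the vectors fixed by $G^\circ$, each $\Lambda_t$ is the identity. On their orthogonal complement, $\mathbb E\widehat Y^2\prec0$ because $\Gamma\succ0$, so the product has norm at most $e^{-cn\eta^3}$ there. The product thus converges to the projection onto the fixed vectors, which is the Haar average of $\rho$ over $G^\circ$. ∎

**Proof of Corollary 5.4.** Take $\rho(g)=g$. By Lemma B.1, $d_t\to0$ on $\{\tau=\infty\}$. On this event, $w_t$ converges if and only if $g_t$ does.

Suppose the relevant series converges. By (B.8), the process $F_{\eta_t}(w_t)$ stopped at $\tau$ is a bounded martingale plus an absolutely convergent series. So it converges almost surely. Since $F_{\eta_t}(w_t)=g_t+o(1)$ on $\{\tau=\infty\}$, so does $g_t$.

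Suppose the series diverges. We choose deterministic $n'=n'(n)>n$ such that $\Lambda_n\cdots\Lambda_{n'-1}\to\Lambda\ne I$.

* If $b\ne0$, arrange that $\sum_{n\le t<n'}\eta_t^2\to s$, where $\Lambda=e^{sb}\ne I$.
* If $b=0$, arrange that $\sum_{n\le t<n'}\eta_t^3\to1$. Then $\Lambda=e^K$, whose determinant is $\exp(-\frac12\mathbb E\|Y\|_F^2)<1$.

In both cases $\sum_{n\le t<n'}\eta_t^4\to0$. Theorem 5.1, applied from time $n$, gives $\mathbb E[g_n^{-1}g_{n'}\mid\mathcal F_n]\to\Lambda$ on $\{\tau=\infty\}$.

Let $\mathcal A$ be the event that $\tau=\infty$ and $g_t$ converges. Since $\mathbb P(\mathcal A\mid\mathcal F_n)\to\mathbf 1_{\mathcal A}$ in $L^1$, we get $\mathbb E[g_n^{-1}g_{n'}\mathbf 1_{\mathcal A}]\to\mathbb P(\mathcal A)\Lambda$. But $g_n^{-1}g_{n'}\to I$ on $\mathcal A$. Hence $\mathbb P(\mathcal A)=0$. ∎

## Appendix E. Proofs of Section 6

All four losses are polynomial and all data have finite moments, so Assumption 3.1(3) holds.

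**Section 6.1.** Here $N=\{[B_1\ B_2]:B_1\text{ symmetric}\}$. For $a\le k<r$, the noise has entries $\xi_{ar}=-x_ax_r$, and its other entries vanish. To second order on $N$,
$$L-L(W_\star)=2\operatorname{tr}\bigl(B_1^2\operatorname{diag}(\nu_1,\dots,\nu_k)\bigr)+\tfrac12\sum_{a\le k<r}(\nu_a-\nu_r)(B_2)_{ar}^2 .$$
So $H$ and $\Sigma$ commute. The directions with nonzero noise are the $E_{ar}$, with $\lambda=\nu_a-\nu_r$ and $s=\nu_a\nu_r$. By (4.2), $\omega(E_{ar},E_{cr'})=\frac12\mathbf 1_{r=r'}J_{ac}$. Now (5.2) gives $\Gamma$.

Flipping the sign of an input coordinate $a\le k$ together with the sign of row $a$ preserves $W_\star$ and the law of the chain. So $\mathbb Eg_n$ commutes with all sign matrices. By Theorem 5.1, so does $K$ in the standard representation. Thus $K$ is diagonal, and its skew part $m$ is zero.

**Section 6.2.** On $\mathcal M=\{W_2W_1=I\}$, the Hessian form in the direction $(B_1,B_2)$ is $\|B_2W_1+W_2B_1\|_F^2$. The directional derivative of $\ell$ is $-\sigma\epsilon^\top(B_2W_1+W_2B_1)x$, so the covariance condition holds. The trace of the Hessian is $k(\|W_1\|_F^2+\|W_1^{-1}\|_F^2)$. For $W_1=ge^B$ with $B$ symmetric, this equals $2k\operatorname{tr}\cosh(2B)$. Hence (II) holds.

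The space $N_+$ consists of the pairs $(E,E)/\sqrt2$, and on it $\lambda=2$ and $s=2\sigma^2$. By (4.2), $\langle\omega(E,E'),A\rangle_F=\frac14\langle[A,E],E'\rangle_F$. For skew $A$, the operator $[A,\cdot\,]$ has squared Hilbert–Schmidt norm $2k\|A\|_F^2$. So (5.2) gives $\operatorname{Var}\langle Y,A\rangle_F=k\sigma^4\|A\|_F^2/8$, and $\mathbb EY^2=-\frac{k(k-1)\sigma^4}{16}I$.

Conjugating both layers by an orthogonal matrix preserves the law of the chain. As above, $K$ is then scalar, and $m=0$.

**Section 6.3.** Here $L=\|S^{1/2}W^\top WS^{1/2}-I\|_F^2-2$ and $N=\{BS^{1/2}:B\text{ symmetric}\}$. To second order, $L+2=\|BS+SB\|_F^2$. The eigenvectors of $H$ are
$$e_1=E_{11},\qquad e_2=E_{22},\qquad e_3=\frac{\sqrt{\nu_2}E_{12}+\sqrt{\nu_1}E_{21}}{\sqrt{\nu_1+\nu_2}},$$
with eigenvalues $8\nu_1$, $8\nu_2$ and $4(\nu_1+\nu_2)$. With $\kappa=\nu_1\nu_2(\nu_1+\nu_2)^{-3/2}$, (4.2) gives
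$$\omega_{12}=0,\qquad\omega_{13}=\kappa\sqrt{\nu_1}\,J_{12},\qquad\omega_{23}=-\kappa\sqrt{\nu_2}\,J_{12}.$$
The noise is $\xi=\pm4yy^\top S^{1/2}$, with the plus sign exactly when $x^-=\pm x$. Since $\mathbb Ey_1^3y_2=-\mathbb Ey_1y_2^3=\frac12\sin4\phi$,
$$\Sigma_{13}=8\sqrt{\nu_1(\nu_1+\nu_2)}\sin4\phi,\qquad\Sigma_{23}=-8\sqrt{\nu_2(\nu_1+\nu_2)}\sin4\phi .$$
Substituting into (5.1) gives the stated value of $b$.

**Section 6.4.** Here $N$ is the space of symmetric matrices, $\xi=ZE_{11}$, and
$$L(I+u)=\tfrac12|u|^2+\tfrac12\operatorname{tr}u^3+8u_{11}^2u_{12}+O(|u|^4).$$
So $H=I$ on $N$, $b=0$, and $a(u)=O(|u|^3)$. At $u=tE_{11}$, the off-diagonal part of $X(u)$ is $-4t^2(E_{12}+E_{21})+O(t^3)$. Also, $\omega(E_{11},E_{12}+E_{21})=\frac12J_{12}$ and $\omega(E_{11},E_{22})=0$.

Lemma 4.1 gives $a(tE_{11})=2t^3J_{12}+O(t^4)$. Integrating along the flow yields $h(tE_{11})=I+\frac23t^3J_{12}+O(t^4)$. Hence $\alpha_3(0)=-\frac23Z^3J_{12}$. The other term of (B.7) depends on the law of $Z$ only through $\mathbb EZ^2$. ∎
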